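\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{The CLT for Holding Costs in Non-stationary Jackson Networks:
Necessary and Sufficient Conditions without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the cumulative cost of an open Jackson network with
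time-varying rates is asymptotically normal. Routing is fixed and the initial
state is deterministic. Arrival rates, service rates and staffing levels are
measurable functions of time, subject to uniform upper and lower bounds. No
stability or mixing condition is imposed, so underload, critical load and overload
may alternate on any time scales. The cost is a linear holding cost with
uniformly positive, bounded coefficients, plus bounded running and lump-sum
rewards. We show that its variance is given, up to constant factors, by an
explicit functional of the fluid model. Suppose also that a service completion
does not raise a customer's expected holding cost rate, as is the case for total
time in system. We then prove that the Wasserstein error of the normal
approximation is at most the skewness, plus a remainder that vanishes uniformly
over the rate functions as the horizon grows. The central limit theorem holds if
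and only if the skewness tends to zero, if and only if the probability of exceeding
the mean tends to one half, and if and only if the fluid model is asymptotically
linear on a scale that we identify. For one station, the last condition says that
there is no critically loaded interval on that scale.
\end{abstract}

\section{Introduction}

A service system with time-varying demand is often overloaded for part of the
planning horizon, and the resulting backlog may persist for minutes or for
months. It is natural to ask whether the total cost over a long horizon is
nevertheless approximately normal. Fischer and Glynn \cite{FG} gave a
``model-free'' answer for Markov jump processes with finitely many states. If the
rates stay within fixed bounds on an irreducible transition graph, and a
non-degeneracy condition holds, then the central limit theorem (CLT) is valid
however the rates depend on time. They set aside infinite state spaces, noting that
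recurrent and transient periods can then alternate. This is exactly what happens
in a queue with unlimited waiting room. There the CLT can fail, and the question
becomes for which rate functions it holds.

This paper answers that question for holding costs in open Jackson networks. Let
$X(s)\in\Z_+^d$ be the vector of customer counts at $d$ multi-server stations. We
study
\begin{equation}\label{eqn:R}
R(t)\triangleq\int_0^t w(s)\cdot X(s)\,ds+R^\circ(t),
\end{equation}
where $w(s)$ is a vector of holding cost rates. The term $R^\circ$ collects bounded
rewards of the four kinds in \cite{FG}: running rewards, and lump sums at jump
times, external times and scheduled times. Routing is fixed and $X(0)$ is
deterministic. The rates, staffing levels and holding costs may vary arbitrarily
within the upper and lower bounds of \ref{a1} and \ref{a2} below.

Our results are expressed through the deterministic fluid model of the network.
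Call a time interval $I$ \emph{congested} if its length $|I|$ is at most one, or
if some station of the fluid model leaves at most $\sqrt{|I|}$ units of capacity
unused during $I$. Put
\begin{equation}\label{eqn:V}
V(t)\triangleq\sup\Big\{\sum_k|I_k|^3:\ I_1,I_2,\ldots\subseteq[0,t]
\text{ congested, with disjoint interiors}\Big\}.
\end{equation}
Theorem \ref{thm:var} shows that, for large $t$,
\[
cV(t)\le\Var R(t)\le CV(t).
\]
The variance can thus be as small as order $t$ or as large as order $t^3$. Let
\[
W(t)\triangleq\frac{R(t)-\E R(t)}{\sqrt{\Var R(t)}},\qquad
\gamma(t)\triangleq\E W(t)^3,
\]
and let $Z$ be a standard normal random variable (rv). Suppose that completing a
service does not increase a customer's expected holding cost rate (\ref{a3}). This
is automatic for one station, and whenever all stations have the same cost rate.
Theorem \ref{thm:skew} then gives the bound
\begin{equation}\label{eqn:intro}
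\sup_{f\text{ 1-Lipschitz}}|\E f(W(t))-\E f(Z)|\le\gamma(t)+Ct^{-1/240}.
\end{equation}
The constants depend only on the routing matrix and on the bounds in \ref{a1} and
\ref{a2}. Hence one further moment, beyond the two needed to write down the normal
approximation, decides whether that approximation is asymptotically valid.

The paper makes the following contributions:
\begin{enumerate}[label=(\arabic*)]
\item under \ref{a1}--\ref{a2}, the order of the variance for every choice of rate
functions (Theorem \ref{thm:var}), and a CLT whenever the longest congested
interval has length $o(V(t)^{1/3})$ (Theorem \ref{thm:short});
\item under \ref{a1}--\ref{a3}, a uniform approximation of $W(t)$ by a convex
function of one normal rv, which yields \eqref{eqn:intro} (Theorem
\ref{thm:skew}) and shows that the CLT is equivalent to $\gamma(t)\to0$ and to
$\p(R(t)\le\E R(t))\to1/2$ (Theorem \ref{thm:clt});
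\item under \ref{a1}--\ref{a3}, a necessary and sufficient condition for the CLT
that involves only the fluid model (Theorem \ref{thm:fluid}), with an elementary
form for one station (Theorem \ref{thm:single}).
\end{enumerate}
We do not treat abandonment, time-varying routing, non-exponential services or
unbounded staffing. The exponent in \eqref{eqn:intro} has not been optimized.

The general CLT for non-stationary Markov chains goes back to Dobrushin
\cite{Dob}; see also \cite{SV} and \cite{Pel}. Optimal rates of convergence, with
no assumption on the rate of growth of the variance, were obtained in \cite{DH}
for uniformly elliptic chains and in \cite{HW} for $\phi$-mixing chains. These
results, like those of \cite{FG}, need the process to forget its past on a time
scale that is short relative to the horizon. A network in our class can remember its
past for a time of order $t$ and still obey the CLT.

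The queueing literature handles long memory through scaling limits. Networks with
constant rates were treated in \cite{Rei,CM}. For time-varying rates, the closest
work is that of Mandelbaum and Massey \cite{MM} on the $M_t/M_t/1$ queue and of
Mandelbaum and Ramanan \cite{MR} on networks; many-server limits appear in
\cite{MMR,LW}. In \cite{MM,MR} a fixed rate profile is accelerated. The diffusion
limit is then a directional derivative of the reflection map, and it need not be
Gaussian when that derivative is nonlinear. Such results describe $R(t)$ on the
single scale $t^{3/2}$. Moreover, a strong approximation of the whole path bounds
the error in $R(t)$ by a quantity of order at least $t$, whereas the standard
deviation can be of order $t^{1/2}$. Here there is no limiting profile, and the
relevant scale has to be found from the rates. Theorem \ref{thm:fluid} shows that
linearity on that scale is the exact condition for normality. We know of no earlier
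criterion, or two-sided variance estimate, that covers arbitrary rate functions,
even for the $M_t/M_t/1$ queue.

The Gaussian facts that we use are known, or follow quickly from known ones.
Ehrhard's inequality \cite{Ehr} implies that a convex function of a Gaussian vector
has the law of a convex function of one normal rv. The right-skewness of such laws
is studied in \cite{vZ,Kwa,Val}, and the case of a normal law in \cite{FMP}. The
new step is the reduction of \eqref{eqn:R} to this setting. We construct from the
fluid model a local time scale on which every network in our class, stable or not,
loses memory. We then show that the same scale bounds the variance from below.

The rest of the paper proceeds as follows. Section \ref{sec:memory} gives the
assumptions and establishes the loss of memory. Section \ref{sec:var} determines
the variance. Section \ref{sec:reset} approximates $R(t)$ by the reward of a network
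that is reset at suitable times. Section \ref{sec:clt} contains the CLT and its
converse, and Section \ref{sec:fluid} the fluid criterion. Section \ref{sec:single}
specializes to one station, and Section \ref{sec:examples} gives examples.

\section{Loss of Memory for Jackson Networks}\label{sec:memory}

At time $s$, station $i\in\{1,\dots,d\}$ receives external Poisson arrivals at rate
$\lambda_i(s)$ and has $n_i(s)$ exponential servers of rate $\mu_i(s)$. It therefore
completes services at rate $\mu_i(s)\min(X_i(s),n_i(s))$, and its capacity is
$\kappa_i(s)\triangleq n_i(s)\mu_i(s)$. A served customer moves to station $j$ with
probability $P_{ij}$ and leaves with probability $P_{i0}\triangleq1-\sum_{j\ge1}P_{ij}$.
Fix an integer $M\ge1$. All functions of time are measurable.

\begin{assumption}\label{a1}
The substochastic matrix $P=(P_{ij}:1\le i,j\le d)$ has zero diagonal and spectral
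radius less than one. For all $i$ and $s$,
\[
0\le\lambda_i(s)\le M,\qquad 1/M\le\mu_i(s)\le M,\qquad n_i(s)\in\{1,\dots,M\}.
\]
Every station can be reached, in zero or more routing steps, from a station $i$
with $\inf_s\lambda_i(s)\ge1/M$. The initial state $X(0)$ is deterministic.
\end{assumption}

\begin{assumption}\label{a2}
For all $i$ and $s$, $1/M\le w_i(s)\le M$. The reward $R^\circ(t)$, collected over
$(0,t]$, is the sum of a running reward and of lump sums. The lump sums are paid at
the jump times of $X$, at the points of a Poisson process modulated by $(s,X(s))$
with intensity at most $M$, and at deterministic times at least $1/M$ apart. They
are conditionally independent. Their laws and the running reward rate depend only
on the time and the current state or transition. The running reward rate and the
lump sums are at most $M$ in absolute value.
\end{assumption}

\begin{assumption}\label{a3}
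For all $s$, $w(s)\ge Pw(s)$ componentwise.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} are in force throughout, and \ref{a3} only where
stated. None of them relates the arrival rates to the capacities. The positive
constants $c,C,t_0$ depend only on $(d,P,M)$ and may change from line to line;
subscripts show any further dependence. Limits are taken along an arbitrary
sequence of horizons $t\to\infty$. The rates, rewards and initial state may change
along the sequence, with $(d,P,M)$ fixed.

We fix a horizon $t\ge1$ and usually omit it from the notation. We write $|x|$ for
the $\ell^1$ norm, $\|\cdot\|_p$ for the $L^p$ norm with $2\le p<\infty$, and
$Y(J)\triangleq Y(u')-Y(u)$ for the increment of a function over $J=[u,u']$. The
unit vectors are $e_1,\dots,e_d$, and $e_0\triangleq0$.

\paragraph{The fluid model.}
Put $A\triangleq\mathrm{Id}-P^\top$, so that $A^{-1}=\sum_{k\ge0}(P^\top)^k$. We use
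the following facts about the reflection map; see \cite{HR} and
\cite[Chapter 7]{CY}. For each continuous $f:[0,t]\to\R^d$ with $f(0)\ge0$, there is a
unique continuous pair $(x,y)$ such that $x=f+Ay\ge0$, $y$ is non-decreasing,
$y(0)=0$, and $y_i$ increases only when $x_i=0$. The map $f\mapsto(x,y)$ is Lipschitz in
the supremum norm, with a constant depending only on $P$. Also, $y$ is the least
non-decreasing function with $y(0)=0$ and $f+Ay\ge0$.

By the last property, each $y_i(s)$ is a convex function of $f$. Since
$w\cdot x=w\cdot f+(w-Pw)\cdot y$,
\begin{equation}\label{eqn:convex}
\text{under \ref{a3}, the map }f\mapsto w(s)\cdot x(s)\text{ is convex for each }s.
\end{equation}
For continuous $h$ with $h(0)=0$, let $(\bar x^h,\bar y^h)$ be the reflection of
\[
X(0)+\int_0^{\cdot}(\lambda-A\kappa)\,ds+h.
\]
The \emph{fluid model} $(\bar x,\bar y)$ is the case $h=0$. Thus a closed interval
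$I\subseteq[0,t]$ is congested if $|I|\le1$ or $\min_i\bar y_i(I)\le\sqrt{|I|}$. Let
$\ell_*$ be the largest length of a congested interval, and put
$\ell\triangleq V^{1/3}$. Then $1\le\ell_*\le\ell$ and $t/2\le V\le t^3$.

\begin{lemma}\label{lem:throughput}
The function $\bar y$ is Lipschitz, and the fluid throughput
$\bar q\triangleq\kappa-\bar y'$ satisfies $c\le\bar q_i\le\kappa_i$ a.e.\ for each $i$.
\end{lemma}
\begin{proof}
For the first claim, compare the fluid model on a subinterval with the reflection
of a constant function. At a.e.\ $s$ we have $\bar x'=\lambda-A\bar q$. If
$\bar x_i(s)>0$, then $\bar q_i=\kappa_i$. If $\bar x_i(s)=0$, then $\bar x_i'(s)=0$, so
$\bar q_i=\lambda_i+(P^\top\bar q)_i$. The negative part of $\bar q$ therefore satisfies
$\bar q^-\le P^\top\bar q^-$, which forces $\bar q^-=0$. Now apply
$\bar q_i\ge\min(\kappa_i,\lambda_i+\sum_jP_{ji}\bar q_j)$ along the routes provided by
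\ref{a1}.
\end{proof}

The \emph{local time scale} at $s\in[0,t]$ is
\[
L(s)\triangleq\max_I L_I(s),\qquad L_I(s)\triangleq\frac{|I|^2}{|I|+\dist(s,I)},
\]
where $I$ ranges over the compact family of congested intervals with $|I|\ge1$.
Clearly $L$ is continuous and $1\le L\le\ell_*$. The slow decay of $L_I$ allows for a
random backlog that outlasts $I$.

\begin{lemma}\label{lem:scale}
\begin{enumerate}[label=\roman*)]
\item For $s,u\in[0,t]$, we have $L(s)\ge L(u)^2/(L(u)+|u-s|)$, and hence
$L(u)\le L(s)+\sqrt{L(s)|u-s|}$.
\item Fix $s$ and put $\chi(r)\triangleq2\big(L(s)+\sqrt{L(s)r}\big)$. For every $i$ and
every interval $J\subseteq[s-r,s+r]\cap[0,t]$,
\[
\bar y_i(J)\ge|J|/\sqrt{\chi(r)}-\sqrt{\chi(r)}.
\]
\item There are disjoint congested intervals $I_k$, with $1\le|I_k|\le L\le2|I_k|$ on
$I_k$, such that
\[
V\le\int_0^tL(s)^2ds\le C\sum_k|I_k|^3\le CV.
\]
\end{enumerate}
\end{lemma}
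\begin{proof}
Note that $x^2\le L(x+r)$ implies $x\le L+\sqrt{Lr}$. For i), let $I$ attain $L(u)$.
Then $|I|\ge L(u)$, so $1/L(s)\le1/L_I(s)\le1/L(u)+|u-s|/L(u)^2$.

For ii), a congested interval $I$ within distance $r$ of $s$ satisfies
$|I|^2\le L(s)(|I|+r)$, so it is shorter than $\chi(r)$. Hence $J$ contains
$\lfloor|J|/\chi(r)\rfloor$ consecutive intervals on each of which $\bar y_i$
increases by more than $\sqrt{\chi(r)}$.

For iii), call $I$ \emph{dominant} if it attains $L(s)$ for some $s$. Let $u$ be the
point of such an $I$ nearest to $s$. Since $x\mapsto x^2/(x+|u-s|)$ is increasing,
i) gives $L(u)\le|I|$, and then $L\le2|I|$ on $I$. By Vitali's covering lemma, there are
disjoint dominant intervals $I_k$ such that each dominant $I$ meets some $I_k$ with
$|I|\le2|I_k|$. For this $k$ we have $\dist(\cdot,I_k)\le\dist(\cdot,I)+2|I_k|$, so
$L_I\le6L_{I_k}$. Therefore $\int L^2\le36\sum_k\int L_{I_k}^2\le108\sum_k|I_k|^3$. The
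bound $V\le\int L^2$ holds because $L\ge|I|$ on every congested $I$.
\end{proof}

\paragraph{Deviations from the fluid model.}
A \emph{path with noise $\xi$} on $[a,b]\subseteq[0,t]$ is a pair $(X,Y)$ satisfying
\[
X(u)=X(a)+\int_a^u(\lambda-A\kappa)\,ds+\xi([a,u])+AY([a,u]).
\]
Here $X\ge0$ is right continuous with left limits, and each $X_i$ has jumps of size at
most one. The function $Y$ is continuous and non-decreasing, and $Y_i$ is constant on
any interval where $X_i\ge M$. We call the noise \emph{diffusive} if, for all $p$ and
all intervals $J\subseteq[a,b]$,
\[
\Big\|\sup_{u,u'\in J}|\xi(u)-\xi(u')|\Big\|_p\le C_p\sqrt{1+|J|}.
\]
The pair $(\bar x^h,\bar y^h)$ is a path with noise $h$. The network itself is a path,
with $Y_i(u)\triangleq\int_0^u\mu_i(n_i-X_i)^+ds$. Its noise is a martingale with
bounded jumps occurring at a bounded rate, so it is diffusive by the
Burkholder--Davis--Gundy inequality.

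Let $v\triangleq A^{-1}(1,\dots,1)^\top$, $\bar v\triangleq\max_iv_i$ and
$\rho\triangleq1-1/\bar v$. Then $v_i\ge1$ and $P^\top v\le\rho v$. Put
$|z|_v\triangleq\max_i|z_i|/v_i$.

\begin{lemma}\label{lem:compare}
Let $(X,Y)$ and $(\tilde X,\tilde Y)$ be paths on $[a,b]$ with noises $\xi$ and
$\tilde\xi$. Put $\Delta=A^{-1}(X-\tilde X)$, $\eta=A^{-1}(\xi-\tilde\xi)$ and
$M_0=M+1+|\Delta(a)|_v$. For each $u\in[a,b]$, there are $u'\in[a,u]$ and $i$ such that
\begin{equation}\label{eqn:onestep}
|\Delta(u)|_v\le\rho|\Delta(u')|_v+M_0+|\eta([u',u])|_v-\tilde Y_i([u',u])/\bar v.
\end{equation}
Consequently, with $J$ ranging over the subintervals of $[a,b]$,
\begin{equation}\label{eqn:lip}
\sup_{[a,b]}|X-\tilde X|+\sup_J|(Y-\tilde Y)(J)|
\le C\Big(1+|X(a)-\tilde X(a)|+\sup_J|(\xi-\tilde\xi)(J)|\Big).
\end{equation}
\end{lemma}
\begin{proof}
For every $J$ we have $\Delta(J)=\eta(J)+Y(J)-\tilde Y(J)$. Choose $i$ with
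$|\Delta_i(u)|=v_i|\Delta(u)|_v$, and suppose first that $\Delta_i(u)\ge0$. Let $u'$ be
the supremum of the times in $[a,u]$ at which $X_i<M$, with $u'=a$ if there are none.
Then $Y_i([u',u])=0$. If there are no such times, $\Delta_i(u')\le v_i|\Delta(a)|_v$.
Otherwise $X_i(u')\le M+1$, and the identity $\Delta=X-\tilde X+P^\top\Delta$ gives
$\Delta_i(u')\le M+1+\rho v_i|\Delta(u')|_v$. In both cases \eqref{eqn:onestep} follows.

If $\Delta_i(u)<0$, exchange the two paths. Now $\tilde Y_i([u',u])=0$, and dropping the
term $-Y_i([u',u])$ again gives \eqref{eqn:onestep}. Taking the supremum over $u$
yields $\sup|\Delta|_v\le\bar v(M_0+\sup_J|\eta(J)|_v)$, and hence \eqref{eqn:lip}.
\end{proof}

The bound \eqref{eqn:lip} grows with the elapsed time. The last term in
\eqref{eqn:onestep} lets us replace the elapsed time by the local time scale.

\begin{proposition}\label{prop:track}
Let $(X,Y)$ be a path on $[a,b]$ with diffusive noise and $|X(a)-\bar x(a)|\le d$. Then
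$\|X(s)-\bar x(s)\|_p\le C_p\sqrt{L(s)}$ for all $s\in[a,b]$.
\end{proposition}
\begin{proof}
Fix $s$, write $L=L(s)$, and put
\[
\Xi\triangleq1+\sup_{a\le u\le s}\frac{|\xi([u,s])|}{\sqrt L\,(1+(s-u)/L)^{3/5}}.
\]
Splitting according to the dyadic size of $1+(s-u)/L$ gives
$\|\Xi\|_p\le C_p\sum_{k\ge0}2^{k/2-3k/5}\le C_p$.

Apply Lemma \ref{lem:compare} with $(\tilde X,\tilde Y)=(\bar x,\bar y)$. With $\chi$ as
in Lemma \ref{lem:scale}, let
\[
\varphi(r)\triangleq r/\sqrt{\chi(r)},\qquad
\Theta\triangleq\sup_{a\le u\le s}\big(|\Delta(u)|_v-\varphi(s-u)/\bar v\big).
\]
Then $|\Delta(s)|_v\le\Theta<\infty$. Given $u\le s$, take $u'$ and $i$ from
\eqref{eqn:onestep}, and write $s-u'=zL$. Since $\chi$ is increasing, Lemma
\ref{lem:scale} ii) gives
\[
\bar y_i([u',u])\ge\varphi(zL)-\varphi(s-u)-\sqrt{\chi(zL)}.
\]
Also $|\Delta(u')|_v\le\Theta+\varphi(zL)/\bar v$. Substituting both bounds in
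\eqref{eqn:onestep},
\[
|\Delta(u)|_v-\frac{\varphi(s-u)}{\bar v}\le\rho\Theta+M_0+C\Xi\sqrt L(1+z)^{3/5}
+\sqrt{\chi(zL)}-\frac{\varphi(zL)}{\bar v^2}.
\]
Now $\sqrt{\chi(zL)}\le2\sqrt L(1+z)^{1/4}$, and so
$\varphi(zL)\ge\frac12\sqrt L((1+z)^{3/4}-1)$. Hence
\[
(1-\rho)\Theta\le\sqrt L\,\sup_{z\ge0}\big(C\Xi(1+z)^{3/5}-c(1+z)^{3/4}\big)
\le C\sqrt L\,\Xi^5.\qedhere
\]
\end{proof}

\paragraph{Coupling.}
We construct all copies of the network from one family of independent Poisson
processes, which we call the \emph{input}. External arrivals to $i$ have intensity
$\lambda_i(s)$. For each $(i,k,j)$ with $1\le k\le M$, a process of intensity
$\mu_i(s)P_{ij}1\{k\le n_i(s)\}$ changes the state from $x$ to $x-e_i+e_j$ if $x_i\ge k$,
and does nothing otherwise. One more process, of rate $M$, is thinned to give the
external reward times. Each point and each scheduled time carries an independent
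uniform mark, used for the thinning and for the lump sums.

Two copies that differ by $e_i$ continue to differ by one \emph{extra customer} (a
second-class particle) until she leaves. At station $i$ she is served at rate
$\mu_i1\{X_i<n_i\}$, where $X$ is the smaller copy, and she is routed according to $P$.
In particular, the coupling preserves the componentwise order.

\begin{proposition}\label{prop:memory}
Start two copies at time $s$ from states $x\ne\tilde x$, and put
\[
U\triangleq1+\big(|x-\bar x(s)|+|\tilde x-\bar x(s)|\big)/\sqrt{L(s)}.
\]
Let $T$ be the time they take to meet, truncated at $t-s$. Then
\begin{equation}\label{eqn:T}
\E T\le CL(s)\big(U^{5/3}+|x-\tilde x|^{1/2}\big).
\end{equation}
For each $b\in[s,t]$, the difference between their rewards over $(s,b]$ has $L^p$ norm
at most $C_p|x-\tilde x|L(s)U^{5/3}$.
\end{proposition}
\begin{proof}
Write $L=L(s)$. Join $x$ to $\tilde x$ by a shortest lattice path. Each of its points is
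within $U\sqrt L$ of $\bar x(s)$, and the copies started from consecutive points differ
by one extra customer. Let $\tau$ be the sojourn time of one such customer, truncated
at $t-s$. We claim that
\begin{equation}\label{eqn:tail}
\p(\tau>zL)\le C_pz^{-p}\qquad\text{for }z\ge U^{5/3}.
\end{equation}
We may assume that $z$ exceeds a large constant and that $s+zL\le t$. Let $(X,Y)$ be
the smaller of the two copies, and divide $[s,s+zL]$ into $\lfloor z^{1/10}\rfloor$ equal
intervals $J$. By Lemma \ref{lem:scale} ii), $\bar y_i(J)\ge cz^{13/20}\sqrt L$ for all
$i$ and $J$. By \eqref{eqn:lip},
\[
\big\|\max_J|Y(J)-\bar y(J)|\big\|_p\le C_p(U+\sqrt z)\sqrt L\le C_pz^{3/5}\sqrt L.
\]
Since $3/5<13/20$ and $p$ is arbitrary, with probability at least $1-C_pz^{-p}$ we have
$Y_i(J)\ge1$ for all $i$ and $J$.

The extra customer does not affect $X$, and she never moves at a jump time of $X$. Her
motion can therefore be generated from a route of $\nu$ visits and unit exponential
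service requirements $E_1,\dots,E_\nu$, independent of $X$. Here $\nu$ has a geometric
tail. Her service rate at station $i$ is at least $Y_i'/M$. On the event above, the
service in progress at the start of each $J$ thus either ends during $J$ or advances by
at least $1/M$. So she has left after $\sum_{m\le\nu}\lceil ME_m\rceil$ intervals. This rv
has all moments, which proves \eqref{eqn:tail}.

Let $\tau_1,\dots,\tau_{|x-\tilde x|}$ be the sojourn times along the lattice path. Then
$T\le\max_m\tau_m$, so $\p(T>zL)\le C|x-\tilde x|z^{-2}$ for $z\ge U^{5/3}$. Integration
gives \eqref{eqn:T}. Let $N(u)$ be the number of input points in $(s,s+u]$. The two
rewards differ by at most
\[
C\sum_m\tau_m+C(1+T)\Big(1+\sup_{u\ge0}\frac{N(u)}{1+u}\Big).
\]
The supremum has bounded moments, and $\|\tau_m\|_p\le C_pLU^{5/3}$ by \eqref{eqn:tail}.
H\"older's inequality completes the proof.
\end{proof}

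\section[The Variance of R(t)]{The Variance of $R(t)$}\label{sec:var}

Let $X^a$ be the copy started at time $a$ from the componentwise integer part of
$\bar x(a)$, and let $R^a(u,u')$ be its reward over $(u,u']$. Then $X^0=X$ and
$R(t)=R^0(0,t)$. Proposition \ref{prop:track} applies to each $X^a$. We will use the
inequality
\begin{equation}\label{eqn:burk}
\Big\|\sum_kD_k\Big\|_p^2\le C_p\sum_k\|D_k\|_p^2
\end{equation}
for martingale differences $D_k$. It follows from the inequalities of Burkholder and
Minkowski.

\begin{proposition}\label{prop:moments}
For $0\le a<b\le t$,
\[
\|R^a(a,b)-\E R^a(a,b)\|_p^2\le C_p\Big(1+\int_a^bL(s)^2ds\Big).
\]
\end{proposition}
\begin{proof}
The case $b-a\le1$ is immediate. Otherwise, divide $(a,b]$ into $\lceil b-a\rceil$ equal
pieces with right endpoints $s_k$. Let $D_k$ be the martingale differences of $R^a(a,b)$
obtained by revealing the input one piece at a time. As in the Efron--Stein
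inequality, $D_k$ is a conditional expectation of the change in $R^a(a,b)$ caused by
resampling the input on the $k$th piece.

Let $N$ be the total number of points in the two versions of that piece. The reward
earned within the piece changes by at most $C(1+N)$. The two states at time $s_k$ differ
by at most $2N$, and each has the law of $X^a(s_k)$. Condition on these states and apply
Proposition \ref{prop:memory}. The resulting $U$ has bounded moments by Proposition
\ref{prop:track}, so $\|D_k\|_p\le C_pL(s_k)$. Each piece has length at least $1/2$, and
$L(s_k)\le2L$ on the $k$th piece by Lemma \ref{lem:scale} i). Now use \eqref{eqn:burk}.
\end{proof}

\begin{theorem}\label{thm:var}
Assume \ref{a1}--\ref{a2}. For $t\ge t_0$,
\[
cV(t)\le\Var R(t)\le CV(t),
\]
and $\|W(t)\|_p\le C_p$ for every $p$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:moments} and Lemma \ref{lem:scale} iii), only the lower bound on
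the variance needs proof. We use a change of measure, in the manner of the
Hammersley--Chapman--Robbins bound. Let $K\ge1$ be a large constant. Until it is fixed,
$c$ and $C$ do not depend on it.

Let $I=[a,b]$ be one of the intervals of Lemma \ref{lem:scale} iii), not contained in
$[t-2K^2,t]$, and put $H=|I|$. Then
\begin{equation}\label{eqn:room}
H\ge K^2\qquad\text{or}\qquad t-b\ge K^2>K\sqrt H.
\end{equation}
Some station $i$ has $\bar y_i(I)\le C\sqrt H$. (When $H=1$, use Lemma
\ref{lem:throughput}.) Since $L(a)\le2H$, Proposition \ref{prop:track} and
\eqref{eqn:lip} give $\E Y_i(I)\le C\sqrt H$.

Put $\theta=K/\sqrt H$, and add independent external arrivals at rates $\theta\lambda(s)$
during $I$. Let $(\tilde X,\tilde Y)$ be the resulting network and $\tilde R$ its total
reward. Then $\tilde X\ge X$. By \ref{a1}, $(A^{-1}\lambda)_i\ge c$. So for
$a+H/2\le u\le t$,
\begin{align*}
C\,\E|\tilde X(u)-X(u)|&\ge\E\big(A^{-1}(\tilde X(u)-X(u))\big)_i\\
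&=\theta\int_a^{\min(u,b)}(A^{-1}\lambda)_i\,ds+\E\tilde Y_i([a,u])-\E Y_i([a,u])\\
&\ge cK\sqrt H-C\sqrt H-C(u-b)^+.
\end{align*}
For large $K$, this is at least $cK\sqrt H$ as long as $u\le b+cK\sqrt H$. By
\eqref{eqn:room}, the expected holding cost therefore increases by at least
\begin{equation}\label{eqn:gain}
c\,(KH^{3/2}+K^2H).
\end{equation}

We next bound the effect on $R^\circ$. The distance $|\tilde X(b)-X(b)|$ is at most the
number of added arrivals, which is Poisson with mean at most $CK\sqrt H$. Apply
\eqref{eqn:T} at time $b$, where $H\le L(b)\le2H$ and $\|U\|_2\le CK$. This shows that
$\E R^\circ(t)$ changes by at most
\[
C(H+K\sqrt H+\E T)\le C(K^{5/3}H+K^{1/2}H^{5/4}).
\]
Comparing with \eqref{eqn:gain}, we can fix $K$, depending only on $(d,P,M)$, so that
$\E\tilde R-\E R(t)\ge H^{3/2}$.

Let $\Lambda_I$ be the likelihood ratio of arrival rates $(1+\theta)\lambda$ against
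$\lambda$ on $I$. Then
\[
\Cov(R(t),\Lambda_I)=\E\tilde R-\E R(t)\ge H^{3/2},\qquad
\E\Lambda_I^2=\exp\Big(\theta^2\int_I|\lambda|\,ds\Big)\le C.
\]
The $\Lambda_I$ of disjoint intervals are independent. Bessel's inequality gives
$\Var R(t)\ge c\sum_I|I|^3$, where the sum is over the intervals considered. The
omitted intervals contribute at most $(2K^2)^3$ to $\sum_k|I_k|^3$. Hence
$\Var R(t)\ge cV-C$, and the result follows from $V\ge t/2$.
\end{proof}

\begin{remark}
No separate non-degeneracy hypothesis is needed. The proof shows that a bounded
reward cannot cancel the fluctuations of the holding cost.
\end{remark}

From now on, $t\ge t_0$ and $\sigma^2\triangleq\Var R(t)$, so that
$c\ell^{3/2}\le\sigma\le C\ell^{3/2}$.

\section[The Resetting Representation for R(t)]{The Resetting Representation for $R(t)$}
\label{sec:reset}

A system that is reset at deterministic times earns independent rewards between
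resets. In \cite{FG} resetting is a feature of certain models. We use it as an
approximation, by resetting the network to its fluid state.

\begin{proposition}\label{prop:reset}
For any times $0=a_0<a_1<\dots<a_m=t$,
\[
\Var\Big(R(t)-\sum_{k=0}^{m-1}R^{a_k}(a_k,a_{k+1})\Big)\le C\sum_{k=1}^{m-1}L(a_k)^3.
\]
\end{proposition}
\begin{proof}
Put
\[
\mathcal E_k\triangleq R^0(a_k,a_{k+1})-R^{a_k}(a_k,a_{k+1}),\qquad
\mathcal E_k^*\triangleq R^0(a_k,t)-R^{a_k}(a_k,t).
\]
Then $\mathcal E_0=0$. By Propositions \ref{prop:track} and \ref{prop:memory}, both rv's
have $L^2$ norm at most $CL(a_k)^{3/2}$. For $k\le m-2$, the difference
\[
\sum_{j>k}\mathcal E_j-\mathcal E^*_{k+1}
=R^{a_{k+1}}(a_{k+1},t)-\sum_{j>k}R^{a_j}(a_j,a_{j+1})
\]
depends only on the input after $a_{k+1}$, so it is independent of $\mathcal E_k$. Hence
\[
\Var\sum_k\mathcal E_k=\sum_k\Var\mathcal E_k+2\sum_{k\le m-2}\Cov(\mathcal E_k,\mathcal E^*_{k+1}),
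\]
and the Cauchy--Schwarz inequality gives the result.
\end{proof}

We now choose the resetting times. Let $K\ge1$ be a parameter, and put
$\vartheta(s)\triangleq\int_0^sdu/L(u)$. Reset at those $s\in(0,t)$ for which
$\vartheta(s)\in\omega+K\Z$. The average of $\sum_{k=1}^{m-1}L(a_k)^3$ over
$\omega\in(0,K)$ equals $K^{-1}\int_0^tL^2$. We may therefore fix $\omega$ so that
\begin{equation}\label{eqn:cuts}
\sum_{k=1}^{m-1}L(a_k)^3\le CV/K.
\end{equation}
Call the intervals $B=[a_k,a_{k+1}]$ \emph{blocks}. Put
$R_B\triangleq R^{a_k}(a_k,a_{k+1})$ and $V_B\triangleq1+\int_BL^2$. The $R_B$ are
independent. Each block has $\int_Bdu/L\le K$, and there are at most $t+2$ blocks, so
\begin{equation}\label{eqn:blocks}
|B|\le K\ell,\qquad V_B\le2K\ell_*^3,\qquad\sum_BV_B\le CV.
\end{equation}
A block is \emph{large} if $V_B>V/K^3$, and \emph{small} otherwise. There are at most
$CK^3$ large blocks.

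On a large block we replace the noise by a Gaussian process. Define the fluid flow
rates $\bar q_{0j}\triangleq\lambda_j$ for $j\ge1$, and $\bar q_{ij}\triangleq P_{ij}\bar q_i$
for $i\ge1$, $j\ge0$. For $B=[a,b]$ and independent standard Brownian motions
$\beta_{ij}$, let
\begin{equation}\label{eqn:g}
g_B(s)\triangleq\sum_{i,j}(e_j-e_i)\,\beta_{ij}\Big(\int_a^s\bar q_{ij}\,du\Big),\qquad s\in B.
\end{equation}
This noise is diffusive. For continuous $g:B\to\R^d$ with $g(a)=0$, extend $g$ by zero to
$[0,a]$ and put
\[
F_B(g)\triangleq\int_Bw(s)\cdot\bar x^g(s)\,ds.
\]
The functional $F_B$ has Lipschitz constant at most $C|B|$. Under \ref{a3} it is convex,
by \eqref{eqn:convex}.

\begin{lemma}\label{lem:block}
One can couple $R_B$ and $g_B$ so that $\|R_B-F_B(g_B)\|_6\le C(1+|B|)^{4/3}$.
\end{lemma}
\begin{proof}
We follow the strong approximation method of \cite{Kur,MMR}. Put $H=1+|B|$. Realize the
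path $(X^a,Y)$ on $B$ as
\[
X^a(s)=X^a(a)+\sum_{i,j}(e_j-e_i)\Pi_{ij}(T_{ij}(s)).
\]
Here the $\Pi_{ij}$ are independent unit rate Poisson processes, and $T_{ij}(s)\le CH$ is
the integrated rate of moves from $i$ to $j$. Thus $T_{0j}(s)=\int_a^s\lambda_j$, and
$T_{ij}(s)=P_{ij}(\int_a^s\kappa_i-Y_i([a,s]))$ for $i\ge1$. The noise is
$\xi=\sum(e_j-e_i)(\Pi_{ij}(T_{ij})-T_{ij})$. By \eqref{eqn:lip},
\[
\Big\|\sup_{s\in B}\Big|T_{ij}(s)-\int_a^s\bar q_{ij}\,du\Big|\Big\|_p\le C_p\sqrt H.
\]
By the Koml\'os--Major--Tusn\'ady theorem, in the form of \cite[Lemma 3.1]{Kur}, the
$\beta_{ij}$ can be chosen so that $\sup_u|\Pi_{ij}(u)-u-\beta_{ij}(u)|/\log(2+u)$ has all
moments. By scaling, the $\frac13$-H\"older seminorm of $\beta_{ij}$ on $[0,CH]$ has $L^p$
norm at most $C_pH^{1/6}$. These three bounds give
$\|\sup_B|\xi-g_B|\|_6\le CH^{1/3}$. By \eqref{eqn:lip}, the same bound holds for
$X^a-\bar x^{g_B}$. Integrate over $B$, and note that $R^\circ$ contributes at most $CH$
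in $L^6$.
\end{proof}

For $k\in\{1,3\}$, let $\zeta_k(W,G)$ be the supremum of $|\E f(W)-\E f(G)|$ over smooth
$f$ with $|f^{(k)}|\le1$. Thus $\zeta_1$ is the Wasserstein distance and $\zeta_3$ is
Zolotarev's distance. Let $\sigma_0^2$ be the sum of $\Var R_B$ over the small blocks.
Taking $Z$ and the $g_B$ independent, define
\begin{equation}\label{eqn:G}
G\triangleq\frac1\sigma\Big(\sigma_0Z+\sum_{B\text{ large}}\big(F_B(g_B)-\E F_B(g_B)\big)\Big).
\end{equation}

\begin{proposition}\label{prop:G}
Put $\varepsilon=K^{17/6}\ell^{-1/6}$ if there is a large block, and $\varepsilon=0$
otherwise. Then
\[
\zeta_1(W,G)\le C(K^{-1/2}+\varepsilon),\qquad\|G\|_6\le C(1+\varepsilon).
\]
In particular, if $K=\ell^{1/20}$, then $\zeta_1(W,G)\le C\ell^{-1/40}$ and $\|G\|_6\le C$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:reset} and \eqref{eqn:cuts},
\begin{equation}\label{eqn:L2}
\Big\|W-\sigma^{-1}\sum_B(R_B-\E R_B)\Big\|_2\le CK^{-1/2}.
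\end{equation}
Let $m_3$ be the sum of $\E|R_B-\E R_B|^3$ over the small blocks. Proposition
\ref{prop:moments} and \eqref{eqn:blocks} give $m_3\le CK^{-3/2}V^{3/2}$. By the
Berry--Esseen theorem in Wasserstein distance \cite[Chapter 4]{CGS}, the centered sum
over the small blocks is within $Cm_3/\sigma_0^2$ of $\sigma_0Z$ in $\zeta_1$. It is also
trivially within $2\sigma_0$. The smaller of these bounds is at most
$Cm_3^{1/3}\le CK^{-1/2}\sigma$.

On the large blocks, apply Lemma \ref{lem:block} independently. By \eqref{eqn:burk}, the sum
of the centered errors has $L^6$ norm at most $CK^{3/2}(K\ell)^{4/3}\le C\varepsilon\sigma$.
This proves the first bound. For the second, \eqref{eqn:burk} and Proposition
\ref{prop:moments} show that $\sigma_0\le C\sigma$, and that the centered sum of the $R_B$
over the large blocks has $L^6$ norm at most $C\sigma$.
\end{proof}

\section[The Central Limit Theorem for R(t)]{The Central Limit Theorem for $R(t)$}
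\label{sec:clt}

Our first CLT covers the case in which no single congested interval accounts for a
fixed share of the variance. It does not need \ref{a3}.

\begin{theorem}\label{thm:short}
Assume \ref{a1}--\ref{a2}. For $t\ge t_0$,
\[
\zeta_1(W(t),Z)\le C\big(\ell_*^3/V(t)\big)^{1/8}.
\]
In particular, $W(t)\Rightarrow Z$ if $\ell_*=o(V(t)^{1/3})$, and hence if $\ell_*=o(t^{1/3})$.
\end{theorem}
\begin{proof}
Take $K=(V/(2\ell_*^3))^{1/4}$. If $K<1$, the bound is trivial. Otherwise all blocks are
small by \eqref{eqn:blocks}, so $G=(\sigma_0/\sigma)Z$. By \eqref{eqn:L2},
$|\sigma_0/\sigma-1|\le CK^{-1/2}$. Now apply Proposition \ref{prop:G}.
\end{proof}

This condition is not necessary: in a permanently overloaded queue, $\ell_*=t$. To treat
large blocks we need two lemmas on convex functions of Gaussian rv's. Let $Z'$ be an
independent copy of $Z$, and let $\Phi$ be their distribution function. In the first lemma,
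part i) is Ehrhard's symmetrization \cite{Ehr}, and part iii) is a case of
\cite[Theorem 3.4]{FMP}.

\begin{lemma}\label{lem:ehrhard}
\begin{enumerate}[label=\roman*)]
\item Let $g$ be a centered Gaussian element of a separable Banach space $\mathbb B$,
independent of $Z$, and let $F:\R\times\mathbb B\to\R$ be convex and continuous. There is a
convex $f:\R^2\to\R$, non-decreasing in its second argument, such that $(Z,F(Z,g))$ and
$(Z,f(Z,Z'))$ have the same law. If $F$ does not depend on its first argument, neither
does $f$.
\item A sequence of convex functions on $\R^k$ that is bounded in $L^6$ of the standard
Gaussian measure has a subsequence that converges, pointwise and in $L^4$, to a convex
function in $L^6$.
\item If $f:\R^2\to\R$ is convex and $f(Z,Z')$ is standard normal, then $f$ is linear.
\end{enumerate}
\end{lemma}
\begin{proof}
Ehrhard's inequality (\cite{Ehr}; see \cite[Section 4.2]{Bog} for infinite dimensions)
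states that $\mathcal K\mapsto\Phi^{-1}(\p(g\in\mathcal K))$ is concave under Minkowski
averages of convex sets. Hence $\Psi(z,u)\triangleq\Phi^{-1}(\p(F(z,g)\le u))$ is jointly
concave. Put $f(z,z')\triangleq\inf\{u:\Psi(z,u)\ge z'\}$. Its epigraph
$\{\Psi(z,u)\ge z'\}$ is convex, and $f(z,Z')$ has the law of $F(z,g)$. This proves i).

Convex functions that are locally bounded in $L^1$ are locally uniformly bounded and
equi-Lipschitz. The Arzel\`a--Ascoli theorem and uniform integrability give ii).

For iii), $f$ lies above each of its tangent planes. Comparing the upper tails of the
two normal laws shows that $\nabla f$ has Euclidean norm at most one a.e. The Gaussian
Poincar\'e inequality therefore holds with equality, so $f$ is affine. Its mean is zero.
\end{proof}

The second lemma combines the Gaussian covariance formula, as used with Stein's method in
\cite{Cha,NP}, with Newman's covariance bound for monotone functions \cite{New}.

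\begin{lemma}\label{lem:psi}
Let $\psi:\R\to\R$ be convex and non-decreasing, and suppose that $S=\psi(Z)$ has mean
zero, unit variance and a finite sixth moment. Then
\[
\zeta_1(S,Z)\le\E S^3,\qquad\zeta_3(S,Z)=\tfrac16\E S^3.
\]
Moreover, $\p(S=0)=0$, and $\p(S\le0)>1/2$ unless $S=Z$.
\end{lemma}
\begin{proof}
Since $0\le\psi'(z)\le\psi(z+1)-\psi(z)$, we have $\psi'(Z)\in L^5$. For $\phi$ with
$\phi''$ bounded, the Gaussian covariance formula gives $\E[S\phi(S)]=\E[\Gamma\phi'(S)]$,
where
\[
\Gamma\triangleq\psi'(Z)\int_0^1\E\big[\psi'(uZ+\sqrt{1-u^2}Z')\mid Z\big]\,du.
\]
Taking $\phi(x)=x$ and $\phi(x)=x^2$ shows that $\E\Gamma=1$ and $\E S^3=2\Cov(\Gamma,S)$.
The rv's $\Gamma$ and $\|\phi''\|_\infty S\pm\phi'(S)$ are non-decreasing functions of $Z$,
so they are non-negatively correlated. Therefore
\begin{equation}\label{eqn:stein}
\big|\E[\phi'(S)-S\phi(S)]\big|=|\Cov(\Gamma,\phi'(S))|\le\tfrac12\|\phi''\|_\infty\E S^3.
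\end{equation}
Stein's equation $\phi'(x)-x\phi(x)=f(x)-\E f(Z)$ has the solution
\[
\phi(x)=-\int_0^1\E f'(ux+\sqrt{1-u^2}Z)\,du.
\]
It satisfies $\|\phi''\|_\infty\le2\|f'\|_\infty$ by \cite[Lemma 2.4]{CGS}, and
$\|\phi''\|_\infty\le\frac13\|f'''\|_\infty$ by differentiation. So \eqref{eqn:stein} gives
both upper bounds, and $f(x)=x^3/6$ attains the second.

Finally, $\psi$ takes both signs, so by convexity it has exactly one zero $z_0$. Unless
$\psi$ is affine, Jensen's inequality gives $\psi(0)<0$, and hence $z_0>0$.
\end{proof}

We can now bound the error of the normal approximation for every choice of the rates.

\begin{theorem}\label{thm:skew}
Assume \ref{a1}--\ref{a3}. For $t\ge t_0$, there is a convex non-decreasing function $\psi_t$
such that $\psi_t(Z)$ has mean zero and unit variance, $\|\psi_t(Z)\|_6\le C$, and
\[
\zeta_1(W(t),\psi_t(Z))\le Ct^{-1/240}.
\]
Furthermore,
\begin{equation}\label{eqn:main}
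\zeta_1(W(t),Z)\le\gamma(t)+Ct^{-1/240},\qquad
\big|\zeta_3(W(t),Z)-\tfrac16\gamma(t)\big|\le Ct^{-1/240}.
\end{equation}
\end{theorem}
\begin{proof}
Take $K=\ell^{1/20}$. By \eqref{eqn:convex} and \eqref{eqn:G}, $G$ is a convex continuous
function of a Gaussian element. By Lemma \ref{lem:ehrhard} i), it has the law of a convex
non-decreasing function of $Z$. By Proposition \ref{prop:G}, we can couple $W$ and $G$ so that
$\E|W-G|\le C\ell^{-1/40}$. Both are bounded in $L^6$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:weighted}
\E\big[|W-G|(1+W^2+G^2)\big]\le C\ell^{-1/80}\le Ct^{-1/240}.
\end{equation}
In particular, $|\Var G-1|\le Ct^{-1/240}$. After enlarging $t_0$, we may divide $G$ by its
standard deviation while keeping \eqref{eqn:weighted}. This defines $\psi_t$.

Now $W$ and $G$ have the same first two moments. In computing $\zeta_3(W,G)$, we may
therefore take $f(0)=f'(0)=f''(0)=0$, so that $|f'(x)|\le x^2/2$. Thus \eqref{eqn:weighted}
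bounds each of $\zeta_1(W,G)$, $\zeta_3(W,G)$ and $|\gamma(t)-\E G^3|$ by $Ct^{-1/240}$.
Lemma \ref{lem:psi} and the triangle inequality give \eqref{eqn:main}.
\end{proof}

\begin{theorem}\label{thm:clt}
Assume \ref{a1}--\ref{a3}. The following are equivalent as $t\to\infty$:
\begin{enumerate}[label=\roman*)]
\item $W(t)\Rightarrow Z$;
\item $\gamma(t)\to0$;
\item $\p(R(t)\le\E R(t))\to1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the moment bound in Theorem \ref{thm:var}, i) implies ii). By \eqref{eqn:main}, ii)
implies i). Clearly i) implies iii). By Theorem \ref{thm:skew} and Lemma \ref{lem:ehrhard} ii),
every subsequence has a further subsequence along which $W\Rightarrow\psi(Z)$, with $\psi$ as in
Lemma \ref{lem:psi}. The limit has no atom at zero, so iii) forces $\p(\psi(Z)\le0)=1/2$. Hence
$\psi(Z)=Z$.
\end{proof}

\begin{remark}
When the normal approximation fails, it fails in a known direction. By Lemma \ref{lem:psi},
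every non-normal limit law has positive skewness, and its median lies below its mean. The
second bound in \eqref{eqn:main} says that $x^3/6$ is asymptotically the worst test function
with third derivative bounded by one.
\end{remark}

\section{A Criterion in Terms of the Fluid Model}\label{sec:fluid}

The conditions in Theorem \ref{thm:clt} refer to the law of $R(t)$. We now give an equivalent
deterministic condition. For $r\ge1$, put
\[
\mathcal D_r(t)\triangleq\ell^{-3/2}\sup_{J,h}\int_Jw(s)\cdot
\big(\bar x^h(s)+\bar x^{-h}(s)-2\bar x(s)\big)\,ds.
\]
Here $J$ ranges over the intervals in $[0,t]$ of length at most $r\ell$. The function $h$
vanishes up to the left endpoint of $J$ and has Lipschitz constant at most $r/\sqrt\ell$. Under
\ref{a3}, the integrand is non-negative. Thus $\mathcal D_r$ measures the nonlinearity of the fluid
cost when the input rates change by $O(\ell^{-1/2})$ for a time $O(\ell)$.

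\begin{theorem}\label{thm:fluid}
Assume \ref{a1}--\ref{a3}. Then $W(t)\Rightarrow Z$ if and only if $\mathcal D_r(t)\to0$ for every
$r\ge1$. In particular, whether the CLT holds does not depend on $R^\circ$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Fix $K$, and let $B$ be a large block. Let $\mathcal L_B$ be a continuous linear
subgradient of $F_B$ at $0$. Then
\[
0\le F_B(g)-F_B(0)-\mathcal L_Bg\le S_B(g)\triangleq F_B(g)+F_B(-g)-2F_B(0).
\]
The functional $S_B$ has Lipschitz constant at most $C_K\ell$. For $0<\delta<1$, put
\[
g^\delta(s)\triangleq\frac1{\delta\ell}\int_{s-\delta\ell}^sg_B(u)\,du,
\]
with $g_B=0$ to the left of $B$. The H\"older bound used in Lemma \ref{lem:block} gives
$\E\sup|g_B-g^\delta|\le C_K\delta^{1/3}\sqrt\ell$.

Let $r\ge K$. If $\sup|g_B|\le r\delta\sqrt\ell/2$, then $g^\delta$ has Lipschitz constant at most
$r/\sqrt\ell$, and so $S_B(g^\delta)\le\mathcal D_r\ell^{3/2}$. On the complementary event, use
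$S_B(g^\delta)\le C_K\ell\sup|g_B|$ and $\E\sup|g_B|^2\le C_K\ell$. Altogether,
\[
\ell^{-3/2}\,\E S_B(g_B)\le\mathcal D_r+C_K/(r\delta)+C_K\delta^{1/3}.
\]
Let $t\to\infty$, then $r\to\infty$, then $\delta\to0$. This shows that $\E S_B(g_B)=o(\sigma)$,
uniformly over the large blocks. There are at most $CK^3$ of them, so $G$ is within $o(1)$ in $L^1$
of a centered normal rv. Since $K$ is arbitrary, Proposition \ref{prop:G} shows that the $\zeta_1$
distance from $W$ to the set of centered normal laws tends to zero. As $W$ has unit variance and is
bounded in $L^6$, it follows that $W\Rightarrow Z$.

\emph{Necessity.} Suppose that $W\Rightarrow Z$, but that for some $r$ and $\epsilon>0$ there are,
along a subsequence, admissible $J$ and $h$ with
\begin{equation}\label{eqn:bad}
\int_Jw\cdot(\bar x^h+\bar x^{-h}-2\bar x)\,ds\ge\epsilon\ell^{3/2}.
\end{equation}
In the rest of the proof, constants may also depend on $r$ and $\epsilon$. Take $K=\ell^{1/20}$,
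so that $G\Rightarrow Z$ and $\|G\|_6\le C$.

We first show that $J$ lies in a large block. We may take $h$ constant to the right of $J$. Then
$|h(u)-h(u')|\le r^{3/2}|u-u'|^{1/2}$, so $\pm h$ are diffusive noises. Proposition
\ref{prop:track} and \eqref{eqn:bad} give $\int_J\sqrt L\ge c\ell^{3/2}$. Since $L\le\ell$ and
$|J|\le r\ell$, we get $|J|\ge c\ell$ and $\max_JL\ge c\ell$. By Lemma \ref{lem:scale} i),
$L\ge c\ell$ on all of $J$. By \eqref{eqn:cuts}, for large $t$ no resetting time lies in $J$. So $J$
is contained in a block $B$, and $B$ is large because $V_B\ge cV$.

We next show that the nonlinearity survives the noise. Let $F^J(g)$ be the part of the integral
$F_B(g)$ that comes from $J$. Both $F^J$ and $F_B-F^J$ are convex. Proposition \ref{prop:track}
gives $\E F^J(g_B)\le F^J(0)+C\ell^{3/2}$. For $m\ge1$, convexity and \eqref{eqn:bad} give
\begin{gather*}
F^J(mh)+F^J(-mh)-2F^J(0)\ge m\epsilon\ell^{3/2},\\
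F^J(g_B\pm2mh)+F^J(-g_B)\ge2F^J(\pm mh).
\end{gather*}
Since $g_B$ is symmetric, these combine to give
\begin{equation}\label{eqn:second}
\E F^J(g_B+2mh)+\E F^J(g_B-2mh)-2\E F^J(g_B)\ge(2m\epsilon-C)\ell^{3/2}.
\end{equation}
Fix $m$ so that the right-hand side is at least $\ell^{3/2}$. Because $F_B-F^J$ is convex,
\eqref{eqn:second} also holds with $F_B$ in place of $F^J$.

Put $k=-A^{-1}h'$. For $i\ge1$ and $j\ge0$, shift the time-changed Brownian motion with index
$(i,j)$ in \eqref{eqn:g} by $P_{ij}\int k_i\,ds$. Since $\sum_{j\ge0}P_{ij}(e_j-e_i)=-Ae_i$, this
shifts $g_B$ by $h$. The shift has squared Cameron--Martin norm $\sum_i\int_Jk_i^2/\bar q_i$, which
is bounded by Lemma \ref{lem:throughput}. So $2mh$ lies in the Cameron--Martin space of $g_B$, with
a norm $\alpha\in(0,C]$. We can therefore write $g_B=(2mh/\alpha)Z_1+g^\perp$, where $Z_1$ is
standard normal and independent of the Gaussian process $g^\perp$.

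Shifting $Z_1$ by $\pm\alpha$ multiplies its law by $\exp(\pm\alpha Z_1-\alpha^2/2)$. As $\E G=0$,
inequality \eqref{eqn:second} for $F_B$ implies that
\[
\E[G\cosh(\alpha Z_1)]\ge c.
\]
By Lemma \ref{lem:ehrhard} i), $(Z_1,G)$ has the law of $(Z,f_t(Z,Z'))$ for a convex function $f_t$.
By part ii), along a further subsequence $f_t\to f$ in $L^4$ and $\alpha\to\alpha_\infty$. Then
$f(Z,Z')$ is standard normal, and $\E[f(Z,Z')\cosh(\alpha_\infty Z)]\ge c$. By part iii), $f$ is
linear, so this expectation vanishes by symmetry. This is a contradiction.
\end{proof}

\section{The Single-Station Case}\label{sec:single}

When $d=1$, the network is the $M_t/M_t/n_t$ queue and \ref{a3} holds automatically. Call an
interval $[u-H,u+H]\subseteq[0,t]$ \emph{$r$-critical} if
\[
\bar x(u)+\bar y([u-H,u+H])\le r\sqrt H.
\]
On such an interval the fluid queue wastes little capacity, and yet it is nearly empty at the
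midpoint. Let $H_r(t)$ be the supremum of $H$ over the $r$-critical intervals, with $H_r(t)=0$ if
there are none.

\begin{theorem}\label{thm:single}
Assume \ref{a1}--\ref{a2} and $d=1$. Then $W(t)\Rightarrow Z$ if and only if
\[
H_r(t)^3/V(t)\to0\qquad\text{for every }r\ge1.
\]
\end{theorem}
\begin{proof}
We show that this condition is equivalent to that of Theorem \ref{thm:fluid}. If $h$ vanishes on
$[0,a]$, the one-dimensional reflection formula gives, for $s\ge a$,
\begin{equation}\label{eqn:refl}
\bar y^h(s)=\max\Big\{\bar y(a),\ \max_{a\le u\le s}\big(\bar y(u)-\bar x(u)-h(u)\big)\Big\}.
\end{equation}
Put $D\triangleq\bar x^h+\bar x^{-h}-2\bar x=\bar y^h+\bar y^{-h}-2\bar y\ge0$.

Suppose that, along a subsequence, there are $r$-critical intervals $[u-H,u+H]$ with
$H\ge\epsilon\ell$. If $[u-H,u]$ is divided into $\lceil r^2\rceil$ equal parts, one of them is
congested. So $H\le\lceil r^2\rceil\ell$. Let $h$ vanish up to $u-H$, rise linearly to $3r\sqrt H$
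at $u$, and stay constant afterwards. For $s\in[u,u+H]$, \eqref{eqn:refl} gives
\begin{align*}
\bar y^h(s)&\ge\bar y(u-H)\ge\bar y(s)-r\sqrt H,\\
\bar y^{-h}(s)&\ge\bar y(u)-\bar x(u)+3r\sqrt H\ge\bar y(s)+2r\sqrt H.
\end{align*}
So $D\ge r\sqrt H$ on $[u,u+H]$. Hence $\mathcal D_{r'}\not\to0$ for some $r'$ that depends only on
$r$ and $\epsilon$.

Conversely, suppose that \eqref{eqn:bad} holds along a subsequence, and let constants depend on $r$
and $\epsilon$. Let $a$ be the left endpoint of $J$. On $J$ we have $|h|\le r^2\sqrt\ell$, and so
$|\bar y^{\pm h}-\bar y|\le r^2\sqrt\ell$. By \eqref{eqn:bad}, $D\ge c\sqrt\ell$ on a set
$J_0\subseteq J$ of measure at least $c\ell$.

For $s\in J_0$, let $u^\pm\in[a,s]$ attain the maximum in \eqref{eqn:refl} for $\pm h$. If the term
$\bar y(a)$ attains it, take $u^\pm=a$. In either case
$\bar y^{\pm h}(s)\le\bar y(u^\pm)\mp h(u^\pm)$. This gives $D(s)\le|h(u^+)-h(u^-)|$, so
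$|u^+-u^-|\ge c_1\ell$ for a constant $c_1>0$. It also gives
$\bar y([u^\pm,s])\le2r^2\sqrt\ell$. The later point $u(s)\triangleq\max(u^+,u^-)$ exceeds $a$, so
\eqref{eqn:refl} gives $\bar x(u(s))\le2r^2\sqrt\ell$ as well. Therefore
\begin{equation}\label{eqn:near}
\bar x(u(s))+\bar y([u(s)-c_1\ell,s])\le4r^2\sqrt\ell\qquad\text{for }s\in J_0.
\end{equation}
Cover $J$ by $\lceil r/c_1\rceil$ intervals of length $c_1\ell$. One of them contains points $s<s'$
of $J_0$ with $s'-s\ge c_2\ell$, where $0<c_2\le c_1$. By \eqref{eqn:near} at $s'$, we have
$\bar y([s,s'])\le4r^2\sqrt\ell$. Together with \eqref{eqn:near} at $s$, this shows that
$[u(s)-c_2\ell,u(s)+c_2\ell]$ is $r'$-critical for $r'=8r^2/\sqrt{c_2}$. Hence
$H_{r'}\ge c_2\ell$ along the subsequence.
\end{proof}

\section{Examples}\label{sec:examples}

In each example $d=1$ and $X(0)=0$. The fluid model then depends only on the net input rate
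$\lambda-\kappa$. The rewards are arbitrary, subject to \ref{a2}.

\paragraph{Heavy traffic}
Let $\lambda-\kappa\equiv-\epsilon$, where $\epsilon\in(0,1]$ may depend on $t$. Then $\bar x=0$ and
$\bar y(s)=\epsilon s$, so an interval is congested exactly when its length is at most
$\epsilon^{-2}$. By Theorem \ref{thm:var}, the variance has order $t\min(t,\epsilon^{-2})^2$. Also
$H_r=\min(t/2,r^2/(4\epsilon^2))$. The CLT therefore holds if and only if $t\epsilon^2\to\infty$.
This agrees with the familiar heavy-traffic scales; see \cite{Whi}.

\paragraph{Alternating recurrence and transience}
Fischer and Glynn \cite{FG} mention rates that switch between two regimes at the powers of two.
With finitely many states, their CLT covers this pattern. For the queue, let $\lambda-\kappa$ be $0$
on $[0,1)$, and for $k\ge0$ let
\[
\lambda-\kappa=\theta_+\ \text{ on }[4^k,2\cdot4^k),\qquad
\lambda-\kappa=-\theta_-\ \text{ on }[2\cdot4^k,4^{k+1}),
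\]
where $\theta_\pm>0$ are fixed. The overloaded intervals are congested, so the variance has order
$t^3$. We claim that the CLT holds if and only if $\theta_+\ne2\theta_-$. Constants here may depend
on $\theta_\pm$.

If $\theta_+>2\theta_-$, then $\bar x(u)\ge cu-C$. Since $H\le u$ on a critical interval, $H_r$ is
bounded. If $\theta_+<2\theta_-$, the fluid queue is empty for a fixed fraction of each cycle, during
which $\bar y'=\theta_-$. For large $H$, a point $u\ge H$ with $\bar x(u)\le r\sqrt H$ lies within
$Cr\sqrt H$ of such an idle period, whose length is at least $cH$. Thus
$\bar y([u-H,u+H])\ge cH-Cr\sqrt H$, and $H_r$ is again bounded. If $\theta_+=2\theta_-$, then
$\bar y=0$ and $\bar x(4^k)=0$ for all $k$. So $H_r\ge t/8$ for $t\ge2$, and the CLT fails.

\paragraph{Rare critical periods}
Let $\lambda-\kappa=-1$, except that $\lambda=\kappa$ on the intervals $[2^k-2^{k/3},2^k]$ for
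$k\ge1$. These intervals have density zero, and $\bar x=0$. Every sufficiently long congested
interval has at least half of its length inside one of them. Hence $V(t)$, and with it the variance,
has order $t$, as for a stable queue with constant rates. However, $\ell_*$ and $H_1$ both have order
$t^{1/3}$, so the CLT fails by Theorem \ref{thm:single}. Linear growth of the variance therefore does
not imply normality, and the condition $\ell_*=o(t^{1/3})$ in Theorem \ref{thm:short} cannot be relaxed
to $\ell_*=O(t^{1/3})$.

\end{document}
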